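# Throughput of Tree-Shaped Freeway Networks under Ramp Metering with Limited Route Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a freeway network without merge junctions, ramp metering can serve every demand whose load is everywhere below capacity. We ask what fraction of this load bound survives when freeways merge, and how the answer depends on the number of waiting vehicles that report their routes. We use the slotted model of Pooladsanj, Savla, and Ioannou, with Bernoulli arrivals, independent route choices, and first-in first-out on-ramp queues. Policies may know the demand, but no vehicle may slow down after its release. For networks whose mainline is a tree with $n$ on-ramps, the worst-case fraction is exactly $1/n$ if no waiting vehicle reports its route. If the first $w$ vehicles of each queue report, where $1\le w\le\log n$, it is $\Theta(\log\log n/\log n)$. For the same range of $w$, it is $\Theta(1/\log\log n)$ on trees in which traffic diverges only at off-ramps. On every tree, the fraction is at least $3/16$ once $w$ exceeds the largest travel-time offset between two on-ramps.

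## I. Introduction

A ramp meter decides when a waiting vehicle enters the freeway. If the vehicle is to remain at the free flow speed, this one decision also fixes the time at which it reaches every merge junction on its route. In this paper, we determine how much throughput this commitment can cost on tree-shaped networks.

Most ramp metering policies are designed for macroscopic models [3], where merges are sometimes treated as additional control inputs [4]. Pooladsanj, Savla, and Ioannou [1], [2] work at the level of individual vehicles. They show that bounded queues require the maximum load $\rho$ to be at most one. Their DRRA policy uses no route information and serves every demand with $\rho<1$ if the network has no merge junction. With merge junctions, its guarantee depends on a conflict-free allocation of release times. A variant in which the first vehicle of each queue reports its route reached the bound $\rho=1$ in their two simulated networks with a merge [1]. This suggests a question that, to our knowledge, has not been studied: *how many vehicles in each queue must report their routes for a fixed fraction of the load bound to be attainable?*

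Related problems arise in communication networks and online allocation. Head-of-line blocking costs a constant factor in a uniformly loaded crossbar switch [5]. In direct routing, packets cannot wait after injection, and a known set of packets on a tree can be scheduled efficiently if the injection order is free [6]. The closest results concern online selection of intervals with random values. There, the optimal competitive ratio is $\Theta(\log\ell/\log\log\ell)$ for intervals of length at most $\ell$ [7], [8], and [8] also treats paths in a tree. In that problem requests can be rejected, and the difficulty comes from their unequal values. Here every vehicle must be served, in order. The one-shot bounds do not transfer: on a freeway joined by feeder roads, the routes are intervals, yet the loss turns out to be exponentially smaller.

We consider mainlines that form a tree, and call such a network a *merge tree* if traffic diverges only at off-ramps. The controller sees the routes of the first $w$ vehicles in each queue and must keep all released vehicles at the free flow speed. The table gives the worst-case attainable fraction of the load bound with $n$ on-ramps. Here $\Delta$ is the largest travel-time offset between two on-ramps.

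| Routes known per queue | Merge trees | All trees |
|---|---|---|
| $w=0$ | $1/n$ | $1/n$ |
| $1\le w\le\log n$ | $\Theta(1/\log\log n)$ | $\Theta(\log\log n/\log n)$ |
| $w>\Delta$ | at least $3/16$ | at least $3/16$ |

Thus, the first reported route improves the worst case from $1/n$ to inverse polylogarithmic, and the next $\log n-1$ routes improve it by at most a constant factor. The remaining loss is caused by delay. A meter far upstream must act before the vehicles that will compete for its slot have come into view elsewhere.

Our policies use several known devices. These are the greedy coloring of subtrees [9], time sharing among the levels of a separator decomposition [10], separators with two boundary vertices [11], and Cobham's mean value argument [12]. The idea of gaining a $\log\log$ factor by treating several scales together, after a split into heavy and light parts, appears in [8].

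Section II sets up the model, and Section III states the results. Section IV describes the worst-case networks, and Section V concludes. The longer proofs are in the appendices. Logarithms are to base two, and $[m]=\{1,\ldots,m\}$.

## II. Problem Formulation

### A. Network Topology

As in [1], a time step is the minimum safe headway at the free flow speed, and every freeway segment takes a whole number of steps to traverse. We represent the mainline by a directed graph $G$. Its vertices, called *cells*, are the slot positions, and each edge takes one step. On-ramps are located at distinct cells, and we identify each with its cell. Some cells have an off-ramp. A *route* is a directed path from an on-ramp to a cell with an off-ramp.

We call $G$ a *tree network* if its underlying undirected graph is a tree. It is a *merge tree* if, in addition, every cell has at most one outgoing edge. The three-legged junction simulated in [1] is a merge tree.

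### B. Vehicle-Level Constraints

A released vehicle occupies its on-ramp cell at the time of release, advances one cell per step, and leaves at the end of its route. A policy is *safe* if, with probability one, no two vehicles ever occupy the same cell at the same time. This is the free flow regime in which DRRA operates after its initial transient. We consider only safe policies, and the network starts empty.

On a tree network, there is an integer function $\phi$ on the cells that increases by one along every edge. We normalize it so that its minimum over the on-ramps is zero. The *offset* $\Delta$ is its maximum over the on-ramps. In a merge tree, $\Delta$ is the largest difference between the travel times from two on-ramps to the downstream end.

A vehicle released from on-ramp $i$ at time $k+\phi(i)$ belongs to *wave* $k$. It visits a cell $v$ of its route at time $k+\phi(v)$. Hence, a policy is safe exactly when the routes in each wave are pairwise disjoint.

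### C. Demand Model

In each step, a vehicle arrives at on-ramp $i$ with probability $\lambda_i$ and chooses route $p$ with probability $R_{ip}$. All arrivals and choices are independent. Let $\mathcal P_i$ be the set of routes from $i$, and let $R_i$ be their distribution. The rate of $p\in\mathcal P_i$ is $\lambda_p=\lambda_iR_{ip}$, and $\lambda(\mathcal C)$ is the total rate of a set $\mathcal C$ of routes. The load of cell $v$ is $\rho_v=\sum_{p\ni v}\lambda_p$, and $\rho=\max_v\rho_v$.

### D. Ramp Metering and Performance Metric

Queues are first-in first-out, and each on-ramp releases at most one vehicle per step. A *$w$-policy* is a central controller that knows $G$, $\lambda$, and $R$, and may randomize. It observes the queue sizes, the routes of the released vehicles, and the routes of the first $w$ vehicles in every queue. It remembers all past observations. In terms of route information, DRRA has $w=0$, and its variant in [1, Remark 2] has $w=1$.

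Let $U_w$ be the set of demands $\lambda$ for which some safe $w$-policy keeps the network under-saturated, that is, keeps all expected queue sizes bounded. The *efficiency* is
$$
\theta_w(G,R)=\sup\{\theta\le 1:\ \rho(\lambda)<\theta\ \text{implies}\ \lambda\in U_w\}.
$$
Let $\theta_w(n)$ be its infimum over all tree networks with at most $n$ on-ramps and all $R$. Let $\theta^{\rm mer}_w(n)$ be the same infimum over merge trees.

It is convenient to work with the *backlogged system*, in which every queue holds infinitely many vehicles with independent routes. Let $D_i(t)$ be the number of releases from $i$ before time $t$. A policy *sustains* the rates $\mu$ if $\liminf_t\mathbb E[D_i(t)]/t\ge\mu_i$ for all $i$. Lemma 1 in Appendix A converts between sustained rates and under-saturation.

## III. Main Results

### A. Virtual Queue Policy with Class Reservation

The policy hides each real queue in a stream of simulated vehicles that may overtake one another.

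**Definition 1 (Virtual queue policy).** Fix rates $\nu_i\in[0,1]$. In the backlogged system, each on-ramp keeps a *pool* of virtual vehicles, initially empty. The following happens in each wave $k\ge0$.

- (V1) With probability $\nu_i$, independently of everything else, one virtual vehicle joins pool $i$.
- (V2) If the pool was empty, the newcomer is *real*. It represents the next unrepresented vehicle of queue $i$ and takes its route. Otherwise, it draws a route from $R_i$.
- (V3) A *service rule*, which does not look at which vehicles are real, removes a set of virtual vehicles with pairwise disjoint routes.
- (V4) If a real vehicle is removed from pool $i$, the vehicle it represents is released at time $k+\phi(i)$.

A pool holds at most one real vehicle, so the order of each queue is respected. The policy is safe by (V3).

**Definition 2 (Class reservation).** An *$(A,H)$-plan* for $\lambda$, where $H\ge1$, partitions the routes of positive rate into classes. Each class $\mathcal C$ has a weight $a_{\mathcal C}>0$ and a *footprint*, which is a connected set of cells containing its routes. We require:

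- (P1) $\lambda(\mathcal C)\le a_{\mathcal C}$ for every class.
- (P2) For every cell, the classes whose footprints contain it have total weight at most $A$.
- (P3) $\sum_{p\in\mathcal P_i}\lambda_p/a_{\mathcal C(p)}\le H$ for every on-ramp $i$, where $\mathcal C(p)$ is the class of $p$.

The *reservation rule* activates, independently in each wave, a random set of classes with disjoint footprints, in which $\mathcal C$ appears with probability $a_{\mathcal C}/A$. The on-ramps then act in order of increasing $\phi$, with ties broken by index. An on-ramp removes one vehicle of an active class if it has one and no earlier on-ramp has used that class in this wave.

Lemma 3 shows that such an activation exists. Condition (P2) limits the road space that is reserved, and (P3) limits head-of-line blocking.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge4$,*
$$
\theta_1(n)\ge c\,\frac{\log\log n}{\log n},\qquad \theta_1^{\rm mer}(n)\ge\frac{c}{\log\log n}.
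$$

*Proof.* See Appendix B. ∎

**V2I communication requirements:** Only the first vehicle of each queue reports its route. The on-ramps share a random seed, and each must learn whether its active class has already been used in the current wave. The plan is computed offline from $\lambda$ and $R$. To handle finite queues, the policy is run in the synchronized frames of Lemma 1.

### B. Looking Ahead by the Offset

If all routes proposed for a wave are known before its first release, a greedy rule can replace the reservations.

**Theorem 2.** *For every tree network $G$, every $R$, and every $w>\Delta$, we have $\theta_w(G,R)\ge3/16$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The tree assumption cannot be dropped. Take $n\ge2$ on-ramps with one route each, and enumerate their pairs. Let the routes of the $j$-th pair share one cell, at distance $2j$ from both on-ramps, and no other cell. Equal rates $\mu$ give $\rho=2\mu$, but only one vehicle can be released per step. The efficiency of this acyclic network is at most $2/n$ for every $w$.

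### C. Necessary Conditions

The orders in Theorem 1 are optimal, even among policies that see many more routes.

**Theorem 3.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $1\le w\le\log n$,*
$$
\theta_w(n)\le C\,\frac{\log\log n}{\log n},\qquad \theta_w^{\rm mer}(n)\le\frac{C}{\log\log n}.
$$

*Proof.* See Section IV and Appendix D. ∎

Every $1$-policy is a $w$-policy for $w\ge1$. Theorems 1 and 3 therefore give the middle row of the table.

**Theorem 4.** *For all $n\ge2$, we have $\theta_0(n)=\theta_0^{\rm mer}(n)=1/n$.*

*Proof.* Giving on-ramp $i$ the waves $k\equiv i\pmod n$ is safe and sustains the rate $1/n$ at every on-ramp. Since $\lambda_i\le\rho$, Lemma 1 gives $\theta_0(n)\ge1/n$.

Conversely, let $n$ legs of equal length merge into one cell. Each leg has an on-ramp followed by an off-ramp, and a vehicle continues to the merge with probability $1/n$. Equal rates $\mu$ give $\rho=\mu$. Two vehicles released simultaneously by a $0$-policy collide with positive probability. Thus, under-saturation requires $n\mu\le1$. ∎

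## IV. Worst-Case Networks

We now describe the networks behind Theorem 3. Fix an integer $T\ge2$ and let $K=T^2$. Both networks are defined recursively, and their on-ramps come in *rows* of $K$. The loads below are computed with $\lambda_i=1$ for all $i$.

### A. A Branching Network

Let $G_0$ be one cell with an off-ramp. For $d\ge1$, the network $G_d$ has a trunk that starts at an entry cell and passes a row of $K$ on-ramps. Immediately after the $j$-th on-ramp, a branch leads to the entry of a copy of $G_{d-1}$. We call this the *inner copy* of that on-ramp. Vehicles from the on-ramp choose uniformly among the $K^{d-1}$ off-ramps of its inner copy.

The load entering an inner copy is $1$ plus a $1/K$ share of the load entering its parent. It is therefore at most $2$, and $\rho\le3$. The network $G_d$ has at most $2K^d$ on-ramps.

### B. A Single Freeway

Fix $m\in\mathbb N$. For $b\le0$, let $M(b)$ be one cell. For $0<b\le1$, the road $M(b)$ consists of $K$ consecutive sections, whose on-ramps form a row. A section begins with an on-ramp. It continues, for $y=1,\ldots,m$ in turn, with an *inner copy* of $M(b-2^{1-y})$ followed by an off-ramp numbered $y$. A vehicle from the section's on-ramp takes off-ramp $y$ with probability
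$$
\frac{2^{-y}}{1-2^{-m}}.
$$

This on-ramp adds a load of at most $2^{1-y}$ to its $y$-th inner copy. By induction, the load in $M(b)$ is at most $b+1$ for $b>0$, so $M(1)$ has $\rho\le2$. The recursion has depth at most $2^{m-1}$. Hence, $M(1)$ has at most $(2Km)^{2^{m-1}}$ on-ramps.

### C. Moving the Meters Upstream

List the on-ramps of either network recursively: first those of all inner copies, then those of the row from upstream to downstream. Move each on-ramp to the start of a private feeder road that merges at its former cell. Choose the feeder lengths so that $\phi$ increases by $T$ from each on-ramp in the list to the next. This is possible because a feeder of length $\ell$ lowers the value of $\phi$ at its on-ramp by $\ell$, before normalization.

The feeders change neither $\rho$ nor which routes intersect, and $M(1)$ remains a merge tree.

**Remark 2.** Before the feeders are added, neither network has a merge junction, so DRRA has efficiency one on both [1]. The whole loss in Theorem 3 comes from the distance between the meters and the points where their vehicles join other traffic.

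## V. Conclusion and Future Work

We found the order of the worst-case throughput of safe ramp metering on tree networks when each queue reveals at most $\log n$ routes. We also showed that looking ahead by more than the offset restores a constant fraction of the load bound. The worst-case networks are very large, and we did not optimize the constants. The range $\log n<w\le\Delta$ remains open, as does the best constant in Theorem 2. It would also be useful to attain Theorem 1 without knowing the demand.

## Appendix A. Performance Analysis Tools

Root the undirected tree at any cell. The *top* of a connected set is its cell nearest to the root. We use the following fact.

**(F)** If connected sets $X$ and $Y$ intersect and the top of $X$ is no deeper than the top of $Y$, then $X$ contains the top of $Y$.

Indeed, both tops are ancestors of a common cell, and $X$ contains the path from its top to that cell.

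**Lemma 1.** *(a) If $\lambda\in U_w$, then some safe $w$-policy sustains $\lambda$. (b) If some safe $w$-policy sustains $\mu$, and $\lambda_i<\mu_i$ whenever $\lambda_i>0$, then $\lambda\in U_w$.*

*Proof.* (a) In the backlogged system, simulate the arrival times and run the given policy on the vehicles that have arrived. Then $\mathbb E[D_i(t)]=\lambda_it-O(1)$.

(b) Let $\ell$ be the number of cells and $T'=(nw+1)\ell$. Choose $T$ such that $\mathbb E[D_i(T)]>\lambda_i(T+T')$ whenever $\lambda_i>0$. Divide time into frames of length $T+T'$.

During the first $T$ steps of a frame, run a fresh copy of the given policy. An on-ramp with at least $T+w$ vehicles at the start of the frame *participates* and supplies its real routes. The other on-ramps supply simulated routes and release nothing. In the remaining $T'$ steps, let the mainline empty. Then release $w$ further vehicles from each participating on-ramp, one every $\ell$ steps, without consulting any route.

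The next frame begins with an empty mainline, and no route still in a queue has been consulted. Hence, given the past, a participating on-ramp releases at least $\mathbb E[D_i(T)]$ vehicles per frame in expectation. Each queue size, sampled at frame starts, has bounded increments and a uniformly negative drift at or above $T+w$. Such a process has uniformly bounded expectation [13]. ∎

In the virtual queue policy, a real route is first consulted in (V2). The virtual routes are therefore independent with laws $R_i$. Write $\nu_p=\nu_iR_{ip}$, and ignore routes with $\nu_p=0$.

**Lemma 2.** *Suppose that the service rule uses auxiliary randomness that is i.i.d. across waves and independent of the arrivals. For each route $p$, let this randomness make a wave a "turn of $p$" with probability $\alpha_p>0$. Suppose that there are sets of routes $\mathcal B_p$ such that:*

1. *in every turn of $p$ in which a vehicle with route $p$ is in its pool, some vehicle with route in $\mathcal B_p$ is removed;*
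2. *$\nu(\mathcal B_p)\le\alpha_p/4$, and $\alpha_{p'}=\alpha_p$ for all $p'\in\mathcal B_p$.*

*Then the virtual queue policy sustains the rates*
$$
\nu_i\Big(1-\sum_{p\in\mathcal P_i}\nu_p\Big(\frac2{\alpha_p}-1\Big)\Big).
$$

*Proof.* Fix a horizon $T$. Given that a vehicle with route $p$ arrives in wave $k<T$, let $d_p(k)$ be the expected number of waves before $T$ in which it is present. We count the waves of its arrival and removal. Let $d_p$ be the average of $d_p(k)$ over $k<T$. Let $N_p(k)$ be the number of vehicles with route $p$ left over from waves before $k$. Counting vehicle–wave pairs gives
$$
\frac1T\sum_{k<T}\mathbb E[N_p(k)]=\nu_p(d_p-1).\tag{1}
$$

Tag a vehicle with route $p$ that arrives in wave $k$. Each turn of $p$ during its stay removes a different vehicle with route in $\mathcal B_p$. That vehicle is the tagged one, a leftover from before wave $k$, or another arrival during the stay.

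Whether the tagged vehicle is present in a later wave is determined before that wave. In wave $k$ itself, the conditioning only excludes other arrivals at its own on-ramp. Taking expectations wave by wave gives
$$
\alpha_pd_p(k)\le1+\sum_{p'\in\mathcal B_p}\mathbb E[N_{p'}(k)]+\nu(\mathcal B_p)\,d_p(k).
$$
Let $Z=\max_p\alpha_pd_p$, which is finite. Averaging over $k$ and using (1) and condition 2 gives $Z\le1+Z/4+Z/4$. Thus, $d_p\le2/\alpha_p$.

By (1), the average probability that pool $i$ is nonempty at the start of a wave is at most $\sum_{p\in\mathcal P_i}\nu_p(2/\alpha_p-1)$. An arrival to an empty pool is real, and all real arrivals but at most one have been removed by wave $T$. Letting $T\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

Fix $\lambda$ with $\rho\le1$, and ignore routes of zero rate. By Lemma 1 and scaling, it suffices to sustain the claimed multiple of $\lambda$. We state three lemmas, use them to construct the plans, and prove them at the end.

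**Lemma 3.** *If $\lambda$ has an $(A,H)$-plan, then a safe $1$-policy sustains $\lambda/(8AH)$.*

Fix an integer $B\ge2$, and let $\Gamma=1+\lfloor\log_Bn\rfloor$. Write $\partial X$ for the set of cells outside $X$ that are adjacent to $X$.

**Lemma 4.** *Let $X$ be connected, with $n_X\ge1$ on-ramps and $|\partial X|\le2$. There is a set $S_X\subseteq X$ with $|S_X\cup\partial X|\le2B$ such that every component $Y$ of $X\setminus S_X$ has at most $n_X/B$ on-ramps and $|\partial Y|\le2$.*

The whole tree is the *cluster* of level one. If $X$ is a cluster, the components of $X\setminus S_X$ that contain an on-ramp are clusters of the next level. There are at most $\Gamma$ levels, so a cell lies in at most $\Gamma$ clusters.

Assign each route to the deepest cluster $X$ containing it, and give it the level of $X$. The route meets $S_X$. Its *label* is the last cell of $S_X$ that it visits. A label determines its cluster.

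**Lemma 5.** *Let $q\in\mathbb N$. Suppose that some routes are declared "light", and that the light routes of each on-ramp have total rate at most $q^{-2}$. They can be partitioned into classes that satisfy (P1), contribute at most $2+24B\Gamma/q$ to (P2), and contribute at most $1/2$ to (P3).*

### The plan for merge trees

Take $B=2$, $q=2^{\lceil\log\Gamma\rceil}$, and $\kappa=2\log q$. In a merge tree, the routes of an on-ramp are nested. Let $t_p$ be the total rate of the routes that start at the same on-ramp as $p$ and contain $p$. Call $p$ light if $t_p\le2^{-\kappa}=q^{-2}$. Lemma 5 applies, and the light routes contribute at most $50$ to (P2).

For $j\in[\kappa]$, the routes from $i$ with $2^{-j}<t_p\le2^{1-j}$ form a class. Its weight is $2^{1-j}$, and its footprint is its longest route. Its rate is at most the value of $t_p$ on its shortest route. Hence, (P1) holds, and the class contributes at most one to (P3).

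If this footprint contains $v$, then on-ramp $i$ puts a load greater than $2^{-j}$ on $v$. Summing a geometric series, the classes of $i$ that contain $v$ have total weight at most four times that load. These classes therefore contribute at most $4$ to (P2).

We obtain a $(54,\kappa+1)$-plan. Since $\kappa=O(\log\log n)$, Lemma 3 gives the second bound of the theorem.

### The plan for general trees

Take $q=B$ and $\delta=1/(4B^4)$. Call a route light if the routes from its on-ramp whose level is at most its own have total rate at most $B^{-2}$. Lemma 5 applies, and these routes contribute at most $2+24\Gamma$ to (P2).

Group the remaining routes into *bundles* with a common on-ramp and label. A bundle is *thin* if its rate is at most $\delta$, and *thick* otherwise.

*Thin bundles.* All thin bundles assigned to a cluster $X$ form one class, with weight one and footprint $X$. Suppose that on-ramp $i$ has such a bundle. Its routes of level at most that of $X$ have total rate greater than $B^{-2}$. Each of them meets $S_X$ or leaves $X$, and hence meets $S_X\cup\partial X$.

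The loads on $S_X\cup\partial X$ sum to at most $2B$, so there are at most $2B^3$ such on-ramps. Each has at most $2B$ bundles in $X$. The class therefore has rate at most $4B^4\delta=1$, which is (P1). These classes contribute at most $\Gamma$ to (P2).

*Thick bundles.* All thick bundles with label $u$ form one class, with weight one. Its footprint is the union of its routes. They all contain $u$, so the footprint is connected and (P1) holds. A cell $v$ can belong to this footprint in two ways.

- It lies on the path from the on-ramp of one of the bundles to $u$. The whole bundle then passes through $v$. Since $\rho_v\le1$, this happens for at most $1/\delta$ classes in total.
- It lies after $u$ on one of the routes. If $X$ is the cluster of $u$, then $v$ lies in a component of $X\setminus S_X$ adjacent to $u$. By Lemma 4, this happens for at most two labels per level.

These classes contribute at most $4B^4+2\Gamma$ to (P2). The thin and thick classes together contribute at most $\lambda_i\le1$ to (P3).

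We obtain a $(2+27\Gamma+4B^4,\ 3/2)$-plan. For $B=\max\{2,\lfloor(\log n)^{1/5}\rfloor\}$, both $\Gamma$ and $B^4$ are $O(\log n/\log\log n)$. Lemma 3 gives the first bound of the theorem. ∎

### Proof of Lemma 3

Process the classes in order of increasing depth of the tops of their footprints. By (F), every earlier footprint that meets the current one contains its top. By (P2), we can assign to the current class $\mathcal C$ a set $J_{\mathcal C}\subseteq[0,1)$ of measure $a_{\mathcal C}/A$ that is disjoint from the sets of those earlier classes. In each wave, draw $\xi$ uniformly from $[0,1)$ and activate the classes with $\xi\in J_{\mathcal C}$. This gives the activation in Definition 2.

Use the reservation rule with $\nu=\lambda/(4AH)$. Conditions (P1) and (P2) imply $\nu_i\le1$. Lemma 2 applies with $\mathcal B_p=\mathcal C(p)$ and $\alpha_p=a_{\mathcal C(p)}/A$. By (P3), $\sum_{p\in\mathcal P_i}2\nu_p/\alpha_p\le1/2$, so the policy sustains $\nu/2$.

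On-ramp $i$ can perform all its steps for wave $k$ at time $k+\phi(i)$, because they depend only on on-ramps that act earlier. When a real virtual vehicle is created, all its predecessors in the queue have been released. Only the first route of each queue is therefore needed. ∎

### Proof of Lemma 4

Root $X$. Repeatedly select a deepest cell whose remaining subtree has more than $n_X/B$ on-ramps, and discard that subtree. The selected set $S^0$ has at most $B-1$ cells. Every component of $X\setminus S^0$ has at most $n_X/B$ on-ramps.

Let $W$ be the smallest subtree containing $S^0\cup\partial X$. Form $S_X$ by adding to $S^0$ the cells of degree at least three in $W$. These cells lie in $X$. Since $W$ has at most $B+1$ leaves, there are at most $B-1$ of them, and $|S_X\cup\partial X|\le2B$.

All neighbors of a component $Y$ of $X\setminus S_X$ belong to $W$. If there were three, the paths between them would branch at a cell of $Y$. That cell would have degree at least three in $W$, a contradiction. ∎

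### Proof of Lemma 5

Let $\eta=q^{-2}$. Fix a label $u$, root the tree at $u$, and number the cells in depth-first order. The light routes with label $u$ have total rate at most one, and each has rate at most $\eta$.

Sort these routes by destination. Cut the list into consecutive *groups*, closing a group as soon as its rate reaches $1/q$. There are at most $q+1$ groups, each of rate less than $2/q$.

Sort each group by origin, and cut it into consecutive classes, closing a class as soon as its rate reaches $\eta$. A group has at most $2q$ classes, and all but the last have rate at least $\eta$. Give each class the weight $2\eta$, and let its footprint be the union of its routes. Then (P1) holds, and the contribution to (P3) is at most $1/2$.

Fix a cell $v$. Call a class *efficient* if its rate is at least $\eta$ and all its routes contain $v$. Over all labels, the efficient classes have total weight at most $2\rho_v\le2$.

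Any other class whose footprint contains $v$ is either the last of its group or *mixed*, meaning that only some of its routes contain $v$. Mixed classes with label $u$ occur only if $v\ne u$ and the path between $u$ and $v$ is directed. The descendants of $v$ form an interval in the depth-first order, and there are two cases.

- The path leads from $v$ to $u$. A route with label $u$ contains $v$ exactly when its origin is in this interval. Each group has at most two mixed classes.
- The path leads from $u$ to $v$. A route with label $u$ contains $v$ exactly when its destination is in this interval. At most two groups have any mixed class.

In both cases, there are at most $4q$ mixed classes. Thus, each label gives at most $5q+1\le6q$ inefficient classes that contain $v$, of total weight at most $12/q$. Only labels of clusters containing $v$ matter, and there are at most $2B\Gamma$ of them. ∎

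## Appendix C. Proof of Theorem 2

Fix $\lambda$ with $\rho\le1$, and take $\nu=\lambda/4$. In each wave, scan the virtual vehicles in order of increasing depth of the tops of their routes. Remove each vehicle whose route is disjoint from those already removed.

Suppose that a vehicle with route $p$ is not removed. By (F), some removed route contains the top of $p$. Lemma 2 therefore applies with $\alpha_p=1$ and with $\mathcal B_p$ the set of routes through the top of $p$. The policy sustains $\nu_i(1-\nu_i)\ge3\lambda_i/16$.

Compute wave $k$ at time $k$, before any of its releases. Suppose that a real virtual vehicle is created at on-ramp $i$ in this wave. The vehicles still ahead of it in the physical queue were removed in waves $k-\phi(i),\ldots,k-1$, so there are at most $\Delta$ of them. Its route is thus visible when $w>\Delta$. Lemma 1 and scaling complete the proof. ∎

## Appendix D. Proof of Theorem 3

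Take either network of Section IV, with feeders. Suppose that the demand with rate $\mu$ at every on-ramp belongs to $U_w$. By Lemma 1, a safe $w$-policy sustains this rate.

### An inequality for each on-ramp

Divide the waves into blocks of $T$ consecutive waves. Choose one block uniformly from a sufficiently long initial range, independently of everything else. The number $N_i$ of releases from $i$ in this block then satisfies $\mathbb E[N_i]\ge\mu T-1$ for every $i$. A *random wave* is a uniformly chosen wave of this block.

Let $i$ be the $j$-th on-ramp of its row. Call a wave *taken* for $i$ if one of the first $j-1$ on-ramps of the row releases in it. Let $\varepsilon_j$ be the probability that $i$ releases in some wave of the block that is not taken for it. In each wave, at most one on-ramp of the row makes such a release. Therefore,
$$
\frac1K\sum_{j=1}^K\varepsilon_j\le\frac TK=\frac1T.\tag{2}
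$$

For the $t$-th wave of the block, define a set $F_t\subseteq\mathcal P_i$ as follows. If the wave is not taken for $i$, then $F_t=\emptyset$. Otherwise, $F_t$ consists of the routes that avoid all routes released in this wave from within the inner copies of $i$.

A word $p_1\cdots p_r$ *fits* $F=(F_1,\ldots,F_T)$ if there are $t_1<\cdots<t_r$ with $p_h\in F_{t_h}$ for all $h$. For fixed $F$, let $V(F)$ be the expected length of the longest fitting prefix of an i.i.d. word with law $R_i$.

By the choice of feeders, all on-ramps that determine $F$ finish the block before $i$ begins it. Given the controller's observations at that moment, the routes in queue $i$ beyond position $w$ are i.i.d. with law $R_i$. If $i$ releases only in taken waves, then the routes it releases after the first $w$ fit $F$. Otherwise, it releases at most $T$ vehicles. Hence $\mathbb E[N_i]\le w+\mathbb E[V(F)]+T\varepsilon_j$, and
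$$
\mathbb E[V(F)]\ge\mu T-w-1-T\varepsilon_j.\tag{3}
$$

We use two estimates of $V$, which are proved at the end. For every $F$,
$$
V(F)\le2e\sum_{t=1}^TR_i(F_t)+1.\tag{4}
$$
In the network $M(1)$, number the routes of $i$ by their off-ramps. Each $F_t$ is then an initial segment $\{1,\ldots,y\}$, possibly empty, and we call $y$ the *height* of the wave. If $T_y$ waves of the block have height $y$, then
$$
V(F)\le\frac{14}{m^2}\Big(2^m+\sum_{y=1}^m2^yT_y\Big).\tag{5}
$$

### General trees

Use $G_d$ with $T=(w+3)d$. Let $G'$ be a copy of $G_h$. In a given wave, let $f(G')$ be the fraction of paths from its entry to its off-ramps that avoid all routes released from within $G'$. For $h=0$, this fraction is one.

For $h\ge1$, let $G'_1,\ldots,G'_K$ be the inner copies of its row. A path into $G'_j$ is blocked whenever the wave is taken for the $j$-th on-ramp. Thus,
$$
f(G')\le\frac1K\sum_{j=1}^K\Big(f(G'_j)-f(G'_j)\,\mathbf 1\{\text{taken for the }j\text{-th on-ramp}\}\Big).
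$$
The subtracted term is exactly $R_i(F_t)$ for that on-ramp. Take expectations in a random wave, and use (4), (3), and (2). This gives
$$
\mathbb E[f(G')]\le\frac1K\sum_{j=1}^K\mathbb E[f(G'_j)]-\frac1{2e}\Big(\mu-\frac{w+3}T\Big).
$$
Iterating over the $d$ levels gives $0\le1-(d\mu-1)/(2e)$, so $\mu<7/d$. The demand with all rates equal to $7/d$ is therefore outside $U_w$, and it has $\rho\le21/d$.

Choose $d=\lfloor\log n/(5\log\log n)\rfloor$. For large $n$ and $w\le\log n$, we have $7/d\le1$ and $K\le(\log n)^4$. The network has at most $2K^d\le2n^{4/5}\le n$ on-ramps. This proves the first bound.

### Merge trees

Use $M(1)$ with $T=4m(w+2)+56\cdot2^m$, and suppose that $\mu\ge1/m$. Let $\gamma=m\mu/56$. For a copy $M'$ of $M(b)$, let $\beta(M')$ be the probability that some on-ramp within $M'$ releases in a random wave. We show by induction that
$$
\beta(M')\ge\gamma b.\tag{6}
$$
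This is trivial for $b\le0$. For $b>0$, use (2) to choose an on-ramp of the row with $\varepsilon_j\le1/T$. By (3), (5), and the choice of $T$,
$$
\sum_{y=1}^m2^y\,\mathbb E[T_y]\ge\frac{m^2}{14}(\mu T-w-2)-2^m\ge\frac{m^2\mu T}{28}.
$$
Hence, some $y\in[m]$ satisfies $\mathbb E[T_y]/T\ge\gamma2^{1-y}$.

Let $M'_y$ be the $y$-th inner copy of the chosen on-ramp. A wave of height $y$ is taken, so it contains a release within $M'$. It contains no release within $M'_y$, because route $y$ traverses all of $M'_y$. Therefore,
$$
\beta(M')\ge\beta(M'_y)+\gamma2^{1-y}\ge\gamma(b-2^{1-y})+\gamma2^{1-y}=\gamma b,
$$
which proves (6).

Taking $b=1$ gives $\mu\le56/m$. The demand with all rates equal to $57/m$ is therefore outside $U_w$, and it has $\rho\le114/m$.

Choose $m=\lfloor\frac12\log\log n\rfloor$. For large $n$ and $w\le\log n$, we have $57/m\le1$. The logarithm of the number of on-ramps is at most
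$$
2^{m-1}\log(2Km)=O\big(\sqrt{\log n}\,\log\log n\big),
$$
which is less than $\log n$ for large $n$. This proves the second bound. ∎

### Proof of (4)

Let $\Phi=\sum_tR_i(F_t)$. By a union bound over $t_1<\cdots<t_r$, the first $r$ letters fit with probability at most $\Phi^r/r!\le(e\Phi/r)^r$. This is at most $2^{-r}$ for $r\ge2e\Phi$. Summing over $r\ge1$ gives (4). ∎

### Proof of (5)

For $x\in[m]$, let $\pi_x$ be the law on $[x]$ with $\pi_x(y)$ proportional to $2^{-y}$. For a sequence $I$ of heights in $\{0,\ldots,x\}$, let $v_x(I)$ be the expected length of the longest fitting prefix of an i.i.d. $\pi_x$ word. This prefix is found greedily, by placing each letter in the first possible wave. We prove
$$
v_x(I)\le c_x\Big(2^x+\sum_{y=1}^x2^yT_y(I)\Big),\qquad c_x=\frac{14}{(x+1)(x+2)}.\tag{7}
$$
The case $x=m$ implies (5). For $x=1$, we have $v_1(I)=T_1(I)$, so (7) holds.

Let $x\ge2$. The waves of height $x$ cut $I$ into $T_x+1$ possibly empty gaps. At each such wave, the greedy rule places its current letter, and the later letters have not been examined. Thus,
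$$
v_x(I)=T_x+\sum_{\text{gaps }J}v_x(J).
$$

The letter $x$ cannot be placed in a gap. Generate the $\pi_x$ word by independently inserting letters $x$ into a $\pi_{x-1}$ word. Let $N$ be the length of the longest prefix of the latter word that fits $J$. Let $Y$ be the number of letters before the first inserted $x$. Then $Y$ is independent of $N$, and $\mathbb P(Y\ge r)=(1-\sigma)^r$, where $\sigma=\pi_x(x)\ge2^{-x}$. For any $\zeta\in(0,1)$,
$$
\begin{aligned}
v_x(J)&=\mathbb E[\min(N,Y)]=\mathbb E\sum_{r=1}^N(1-\sigma)^r\\
&\le(1-\zeta)\,\mathbb E[N]+\int_0^\infty(e^{-\sigma z}-1+\zeta)^+\,dz\\
&\le(1-\zeta)\,v_{x-1}(J)+\zeta^22^x.
\end{aligned}
$$
The last step holds because the integral equals $(\zeta+(1-\zeta)\ln(1-\zeta))/\sigma$, which is at most $\zeta^2/\sigma$.

Take $\zeta=2/(x+2)$, so that $(1-\zeta)c_{x-1}=c_x$. Applying the induction hypothesis to every gap gives
$$
v_x(I)\le c_x\sum_{y<x}2^yT_y+(T_x+1)\big(1+c_x2^{x-1}+\zeta^22^x\big).
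$$
It remains to check that $1+\zeta^22^x\le c_x2^{x-1}$. This is equivalent to
$$
2^{1-x}(x+1)(x+2)+\frac{8(x+1)}{x+2}\le14.
$$
For $x\ge2$, the first term is at most $6$ and the second is less than $8$. This proves (7). ∎
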